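# How Large Can the Set of Impartial Trimmed Means Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The impartial trimmed means of a distribution on $L^2[0,1]$ are known to form a nonempty compact set. For the quadratic loss and any fixed trimming level in $(0,1)$, we determine how large the entropy integral of this set can be. Its pieces between the reciprocals of consecutive towers $1,2,4,16,65536,\dots$ are always square summable. An explicit example shows that they can eventually dominate any given square summable sequence. We also show that every nonempty closed subset of a cube with summable sides is the set of trimmed means of some distribution, for which it is also the almost sure set of limit points of the estimate. In particular, the Hölder ball of order $s\in(0,1]$ is a set of trimmed means if and only if $s>1/2$.

*Key words and phrases.* Impartial trimming, functional data, non-uniqueness, metric entropy, limit points.

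## 1. Introduction

When the observations are curves, there is no natural order telling us which of them are extreme. Impartial trimming, introduced by Gordaliza [10] and extended to clustering in [6], avoids this difficulty. It retains the fraction $1-\alpha$ of the distribution with the smallest variance and reports its mean.

Cuesta-Albertos and Fraiman [5] developed this procedure for distributions on $L^2[0,1]$. They proved that a trimmed mean always exists, and that the empirical version is consistent and qualitatively robust if the population version is unique. Sufficient conditions for uniqueness appear in [10, 9, 5], and Example 4.2 in [5] shows that it can fail for a symmetric unimodal density. Without uniqueness, Theorem 3.6 and Remark 3.8 of [5] give two facts. The set $M(P)$ of trimmed means of $P$ is nonempty and compact, and it almost surely contains all the limit points of the estimate. We ask how far these two facts can be improved.

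The closest work we know of concerns Fréchet means. Inclusions for the limit points of empirical mean sets are proved in [8, 14], and estimation of the whole mean set is studied in [2]. Lower bounds for estimation near a distribution with several means are given in [12], and [11] shows that such distributions are dense for many finite dimensional curved spaces. Trimmed means are also the minimizers of the distance to a measure of [4]. We are not aware of earlier quantitative results on the size of $M(P)$ in infinite dimension.

Let $H(K,\varepsilon)$ be the logarithm of the largest number of points of $K$ whose mutual distances exceed $\varepsilon$. We obtain the following results for the quadratic loss and every $\alpha\in(0,1)$.

(a) For every $P$, with no moment or regularity assumption, Dudley's entropy integral [7] satisfies
$$\int_\varepsilon^1\sqrt{H(M(P),\delta)}\,d\delta=o\Big(\sqrt{\log^*(1/\varepsilon)}\Big),\qquad\varepsilon\to0,$$
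where $\log^*x$ is the number of applications of $\log_2$ needed to bring $x$ to 1 or below.

(b) This bound is optimal, even for compactly supported $P$. The integral can diverge, and along a sequence of values of $\varepsilon$ it can outgrow any prescribed function of $\log^*(1/\varepsilon)$ of smaller order than the square root.

(c) Every nonempty closed subset of a cube with summable sides is $M(P)$ for some $P$. One can choose $P$ so that, almost surely, the estimate returns infinitely often to every neighborhood of every point of this set.

Thus the limit points of the estimate may fill a whole Hölder ball of order $0.51$, while no set of trimmed means contains the Hölder ball of order $1/2$.

The paper is organized as follows. Section 2 fixes the notation. Section 3 contains (a) and (b), in a more precise form, and Section 4 contains (c). In Section 5 we apply the results to some classes of curves. The longer proofs are in the Appendix.

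## 2. Definitions and preliminary properties

Let $E=L^2[0,1]$, fix $\alpha\in(0,1)$ and put $h=1-\alpha$. Open and closed balls are written $B(m,r)$ and $\overline B(m,r)$. It will be convenient to allow any finite Borel measure $Q$ with $Q(E)\ge h$. A *trim* is a measurable $\tau:E\to[0,1]$ with $\int\tau\,dQ=h$. Define
$$D(m,Q)=\min_\tau\int\|y-m\|^2\tau(y)\,dQ(y).$$
Let $I(Q)$ be the infimum of $D(\cdot,Q)$ and $M(Q)$ the set of its minimizers. For a probability measure, these are the $\alpha$-trimmed means of [5] (see Corollary 3.3 there).

For every $m$ there are a radius $r$ and a trim $\tau_m$ with
$$1_{B(m,r)}\le\tau_m\le1_{\overline B(m,r)}.\tag{2.1}$$
For any trim $\tau$ and $s\ge0$, we have $\int\|y-m\|^2\tau\,dQ\ge hs-\int(s-\|y-m\|^2)^+dQ$, with equality for $\tau=\tau_m$ and $s=r^2$. Hence every trim satisfying (2.1) attains $D(m,Q)$, and
$$D(m,Q)=\max_{s\ge0}\Big\{hs-\int(s-\|y-m\|^2)^+\,dQ(y)\Big\}.\tag{2.2}$$

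If a trim $\tau$ has bounded support, put $x_\tau=h^{-1}\int y\tau\,dQ$ and $V(\tau)=\int\|y-x_\tau\|^2\tau\,dQ$. Then
$$\int\|y-m\|^2\tau\,dQ=V(\tau)+h\|m-x_\tau\|^2.\tag{2.3}$$
Therefore $I(Q)=\inf V$, the set $M(Q)$ consists of the means of the trims that minimize $V$, and $m=x_{\tau_m}$ for $m\in M(Q)$.

For a probability measure $P$, the set $M(P)$ is bounded. Hence there is a ball $B_P$ outside which all the $\tau_m$, $m\in M(P)$, vanish.

The next lemma completes a measure to a probability without changing its trimmed means. Fix a unit vector $e$, and let $U_L$ be the uniform distribution on $\{se:4L\le s\le5L\}$.

**Lemma 2.1.** *Let $Q$ have bounded support and $h\le Q(E)\le1$. If $L$ is large enough, then $P=Q+(1-Q(E))U_L$ satisfies $M(P)=M(Q)$.*

*Proof.* Let $Q$ be carried by $\overline B(0,R)$ and let $L\ge2R$. If $\|m\|\le L$, every point of that ball is closer to $m$ than every point of the segment, so $D(m,P)=D(m,Q)$. If $\|m\|>L$, the ball $B(m,hL/4)$ misses $\overline B(0,R)$ and has $P$-measure at most $h/2$. Then
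$$D(m,Q)\ge D(m,P)\ge(h/2)(hL/4)^2,$$
which exceeds $D(0,Q)$ for large $L$. □

We will also use the Gilbert–Varshamov bound: *$\{0,1\}^n$ contains at least $e^{n/8}$ strings, any two of which differ in more than $n/4$ places.* It follows by greedy selection from Hoeffding's inequality.

## 3. The size of the set of trimmed means

### 3.1. The entropy bound and its optimality

Let $t_0=1$ and $t_{i+1}=2^{t_i}$, so that $\log^*x=\min\{i:t_i\ge x\}$. For a nonempty compact set $K$, define
$$J_i(K)=\int_{1/t_{i+1}}^{1/t_i}\sqrt{H(K,\varepsilon)}\,d\varepsilon,\qquad i\ge0.$$
The next two theorems are proved in the Appendix.

**Theorem 3.1.** (Entropy bound) *For every $\alpha\in(0,1)$ and every probability measure $P$ on $E$,*
$$\sum_iJ_i(M(P))^2<\infty.$$

**Theorem 3.2.** (Optimality) *Let $\alpha\in(0,1)$ and let $x_i\ge0$ satisfy $\sum_ix_i^2<\infty$. There is a compactly supported probability measure $P$ on $E$ such that $J_i(M(P))\ge x_i$ for all large $i$.*

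**Corollary 3.3.** *Let $\alpha\in(0,1)$ and $\mathcal J_P(\varepsilon)=\int_\varepsilon^1\sqrt{H(M(P),\delta)}\,d\delta$. Every $P$ satisfies $\mathcal J_P(\varepsilon)=o(\sqrt{\log^*(1/\varepsilon)})$. If $g(n)>0$ and $g(n)=o(\sqrt n)$, there is a compactly supported $P$ with*
$$\limsup_{\varepsilon\to0}\frac{\mathcal J_P(\varepsilon)}{g(\log^*(1/\varepsilon))}=\infty.$$

*Proof.* We have $\mathcal J_P(1/t_n)=\sum_{i<n}J_i(M(P))$, and the partial sums of a square summable sequence are $o(\sqrt n)$. This gives the first assertion.

For the second, choose $n_k\uparrow\infty$ with $g(n_k)\le4^{-k}\sqrt{n_k}$. Apply Theorem 3.2 to the square summable sequence $x_i=\sum_k2^{-k}n_k^{-1/2}1_{\{i<n_k\}}$. Then $\mathcal J_P(1/t_{n_k})\ge2^{-k-1}\sqrt{n_k}$ for large $k$. □

### 3.2. Exchanging mass between optimal trims

The Cauchy–Schwarz inequality already places $M(P)$ in an ellipsoid with square summable semiaxes. This only uses that trimmed means are averages, and it does not imply Theorem 3.1 (see Example 5.3). Optimality enters through the following lemma.

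**Lemma 3.4.** *Let $m_0\in M(P)$ and let $S$ be a finite nonempty subset of $M(P)\cap\overline B(m_0,\rho)$. There are $c^+,c^-\in E$ such that*
$$\int|\langle y,u\rangle|\,|\tau_m-\tau_{m_0}|\,dP\le6h\rho$$
*for every $m\in S$ and every unit vector $u$ orthogonal to $c^+$ and $c^-$.*

*Proof.* Let $r$ be the radius in (2.1) for $m_0$, and let $g(y)=\|y-m_0\|^2-r^2$. For every trim $\sigma$ vanishing outside $B_P$, we have $g(\sigma-\tau_{m_0})\ge0$. So, by (2.3),
$$\int|g|\,|\sigma-\tau_{m_0}|\,dP=V(\sigma)-I(P)+h\|x_\sigma-m_0\|^2.\tag{3.1}$$
In particular, $f_m=\tau_m-\tau_{m_0}$ satisfies $\int|g||f_m|\,dP\le h\rho^2$ for $m\in S$.

Among these functions, choose $f_*$ with the largest value of $p=\int f_*^+dP=\int f_*^-dP$. We may assume $p>0$. Put $c^\pm=p^{-1}\int yf_*^\pm\,dP$.

Given $m\in S$ and a Borel set $A$, let $q=\int_Af_m^+dP\le p$. Since $f_m^+\le1-\tau_{m_0}$ and $f_*^-\le\tau_{m_0}$, the function
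$$\sigma=\tau_{m_0}+1_Af_m^+-(q/p)f_*^-$$
is a trim. As $V(\sigma)\ge I(P)$, (3.1) gives $\|x_\sigma-m_0\|^2\le2\rho^2$, that is,
$$\Big\|\int_Ayf_m^+\,dP-qc^-\Big\|\le\sqrt2\,h\rho.$$
Taking $A=\{\langle y,u\rangle>0\}$ and then its complement, we get $\int|\langle y,u\rangle|f_m^+dP\le2\sqrt2\,h\rho$. The trim $\tau_{m_0}-1_Af_m^-+(q/p)f_*^+$, with $q=\int_Af_m^-dP$, gives the same bound for $f_m^-$. Finally, $4\sqrt2<6$. □

**Remark 3.5.** The two exceptional directions explain the towers. They may change with the scale $\rho$, but between $1/t_{i+1}$ and $1/t_i$ there are fewer than $t_i$ dyadic scales, so all of them can be discarded at once. Each range of scales is then charged to a block of eigenvalues of one trace class operator. This bookkeeping resembles the energy argument behind Szemerédi's regularity lemma [15].

## 4. Prescribing the trimmed means and the limit points of the estimate

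Let $X_1,X_2,\dots$ be independent with distribution $P$, and let $P_n$ be the empirical measure of the first $n$ of them.

**Theorem 4.1.** (Realization) *Let $\alpha\in(0,1)$ and let $K\subset E$ be nonempty and closed. Assume that, for some orthonormal basis $\{e_n\}$,*
$$\sum_n\sup_{x\in K}|\langle x,e_n\rangle|<\infty.\tag{4.1}$$
*Then there is a probability measure $P$ with bounded support such that:*

*(i) $M(P)=K$;*

*(ii) almost surely, every sequence $m_n\in M(P_n)$ has $K$ as its set of limit points.*

For instance, (4.1) holds for every compact subset of a finite dimensional subspace. The proof, given in the Appendix, uses pairs of points of the form $y$ and $-R^2y/\|y\|^2$. For every $m$, the sphere with center $m$ and radius $\sqrt{R^2+\|m\|^2}$ either separates such a pair or passes through both points. This makes the trimming radius, and hence $D(m,P)$, explicit on a large ball.

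## 5. Some examples

In all the examples $\alpha\in(0,1)$ is arbitrary.

**Example 5.1.** (Hölder balls) For $0<s\le1$, let
$$\mathcal H_s=\{x:\ |x(t)|\le1,\ |x(t)-x(t')|\le|t-t'|^s\text{ for all }t,t'\in[0,1]\}.$$
*If $s>1/2$, Theorem 4.1 applies to every nonempty closed subset of $\mathcal H_s$, including $\mathcal H_s$ itself. If $s\le1/2$, no set $M(P)$ contains $\mathcal H_s$.*

Indeed, each of the $2^j$ Haar coefficients of level $j$ is at most $2^{-j(s+1/2)}$ in absolute value on $\mathcal H_s$. This gives (4.1) for $s>1/2$.

For $s\le1/2$, divide $[0,1]$ into $n$ equal intervals and place a tent of height $1/(2\sqrt n)$ on each. The sum of any subfamily of tents has increments bounded by $\min(\sqrt n|t-t'|,1/\sqrt n)\le|t-t'|^{1/2}$, so it belongs to $\mathcal H_s$. Each tent has squared norm $1/(12n^2)$. The Gilbert–Varshamov bound gives $H(\mathcal H_s,(48n)^{-1/2})\ge n/8$. Thus $J_i(\mathcal H_s)\to\infty$, and Theorem 3.1 applies.

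**Example 5.2.** (Cubes) *For $a_n\ge0$, the cube $\{x:|\langle x,e_n\rangle|\le a_n\text{ for all }n\}$ is a set of trimmed means if and only if $\sum a_n<\infty$.*

Sufficiency is Theorem 4.1. Conversely, if the cube is contained in $M(P)$, then for all signs $\omega_n=\pm1$,
$$\sum_{n\le d}a_n=\Big\langle\sum_{n\le d}\omega_na_ne_n,\sum_{n\le d}\omega_ne_n\Big\rangle\le\frac1h\int_{B_P}\Big|\sum_{n\le d}\omega_n\langle y,e_n\rangle\Big|\,dP.$$
The average of the right side over the signs is at most $h^{-1}\int_{B_P}\|y\|\,dP$.

**Example 5.3.** (Regular entropy rates) *There are $P$ and $c>0$ with*
$$H(M(P),\varepsilon)\ge c\,\varepsilon^{-2}(\log(1/\varepsilon))^{-\gamma}\quad\text{for all small }\varepsilon\tag{5.1}$$
*if and only if $\gamma>2$.*

If $\gamma\le2$, (5.1) would give $J_i(M(P))\ge\sqrt c\,\log(t_i/t_{i-1})\to\infty$. If $\gamma>2$, take the cube with $a_n=n^{-1}(\log(n+1))^{-\gamma/2}$. It contains the points $\sum_{k\le n}\pm a_ne_k$, so its entropy at $\varepsilon=a_n\sqrt n$ is at least $n/8$. This gives (5.1).

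By comparison, the ellipsoid with semiaxes $n^{-1/2}(\log(n+1))^{-\gamma/2}$ satisfies the lower bound in (5.1), and its semiaxes are square summable for every $\gamma>1$.

**Remark 5.4.** We do not characterize all the sets $M(P)$. For example, the ellipsoid $\{\sum n^{2s}\langle x,e_n\rangle^2\le1\}$ is realized by Theorem 4.1 if $s>1$ and excluded by Theorem 3.1 if $s\le1/2$. We do not know the answer in between.

## 6. Appendix

We start with an approximation lemma. Let $\mu$ be a finite measure and $Z$ a bounded measurable map into a finite dimensional Euclidean space $G$. For measurable $f$ with $|f|\le1$, put
$$s(f)=\int\|Z\||f|\,d\mu,\qquad w(f)=\sup_{u\in G,\ \|u\|\le1}\int|\langle Z,u\rangle||f|\,d\mu.$$

**Lemma 6.1.** *Let $A\ge1$. There are subspaces $F_j\subset G$ and numbers $\sigma_j\ge0$, $j\ge0$, with*
$$F_0=\{0\},\qquad\dim F_j\le A4^j,\qquad\sum_j2^j\sigma_j\le6s(1),$$
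*such that, for all $j$ and all $|f|\le1$,*
$$\operatorname{dist}\Big(\int Zf\,d\mu,\ F_j\Big)\le2\sigma_j+\frac{2w(f)}A.$$

*Proof.* We may discard $\{Z=0\}$ and assume $s(1)>0$. On nonnegative functions, $s$ is additive and $w$ is subadditive and monotone. Also $w\le s\le(\dim G)w$.

Choose $J\ge0$ with $2^{J+1}\ge\dim G$ and put $r_{J+1}=1$. For $l=J,J-1,\dots,0$, let $\chi_l$ maximize $s$ over
$$\{\chi:\ 0\le\chi\le r_{l+1},\ \ 2^lw(\chi)\le s(\chi)\},$$
and put $r_l=r_{l+1}-\chi_l$. The maximum exists because this set contains 0 and is convex, closed and bounded in $L^2(\mu)$. Since $w\le s$, we can take $\chi_0=r_1$, so $\sum_l\chi_l=1$. Put $\chi_l=0$ for $l>J$.

If $0\le f\le r_l$, then $s(f)\le2^lw(f)$. For $l=J+1$ this follows from the choice of $J$. For $l\le J$, a violation would make $\chi_l+f$ a better choice than $\chi_l$. Writing $s_l=s(\chi_l)$, we obtain
$$w(\chi_l)\le2^{-l}s_l,\qquad s(f\chi_l)\le2^{l+1}w(f)\quad\text{for }|f|\le1.\tag{6.1}$$

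Define $\sigma_j=2^{-j}\sum_l2^{-|j-l|/2}s_l>0$. Since $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$, we have $\sum_j2^j\sigma_j\le6s(1)$. By (6.1),
$$\Big\|\sum_{l\ge j}\int Zf\chi_l\,d\mu\Big\|\le\sum_{l\ge j}2^{-l}s_l\le\sigma_j.\tag{6.2}$$
This settles $j=0$. For $j\ge1$, the quadratic form
$$q_j(u)=\sum_{l<j}2^{-(j-l)/2}\int\frac{\langle Z,u\rangle^2}{\|Z\|}\chi_l\,d\mu$$
has trace at most $2^j\sigma_j$. Let $F_j$ be spanned by its eigenvectors with eigenvalue greater than $2^{-j}\sigma_j/A$. Then $\dim F_j\le A4^j$. For a unit vector $u\perp F_j$, the Cauchy–Schwarz inequality and (6.1) give
$$\Big|\sum_{l<j}\int\langle Z,u\rangle f\chi_l\,d\mu\Big|^2\le q_j(u)\sum_{l<j}2^{(j-l)/2}s(f\chi_l)\le\frac{2^{-j}\sigma_j}A\cdot5\cdot2^jw(f).$$
The square root of the right side is at most $\sigma_j+2w(f)/A$. Adding (6.2) completes the proof. □

### Proof of Theorem 3.1

Write $M=M(P)$. For $k\ge1$, choose $m_k\in M$ and a set $S_k\subset M\cap\overline B(m_k,2^{1-k})$ with mutual distances greater than $2^{-k}$, so that $n_k=\log\#S_k$ is as large as possible. Put
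$$R_i=\sum_{t_{i-1}<k\le t_i}2^{-k}\sqrt{n_k}.$$

*Step 1. It is enough to prove that $\sum R_i^2<\infty$.* The closed balls of radius $2^{1-k}$ around a maximal $2^{1-k}$-separated subset of $M$ cover $M$. Thus $H(M,2^{-k})\le H(M,2^{1-k})+n_k$. The numbers $\beta_k=2^{-k}\sqrt{H(M,2^{-k})}$ therefore satisfy
$$\beta_k\le\tfrac12\beta_{k-1}+2^{-k}\sqrt{n_k}.$$
Iterating from $k=t_{i-1}$, we get
$$\beta_{t_i}\le\tfrac12\beta_{t_{i-1}}+R_i,\qquad J_i(M)\le\sum_{t_{i-1}<k\le t_i}\beta_k\le\beta_{t_{i-1}}+2R_i.$$
If $(R_i)$ is square summable, so is $(\beta_{t_i})$ by the first inequality, and so is $(J_i(M))$ by the second.

*Step 2. Reduction to a block of eigenvectors.* Let $\mu$ be the restriction of $P$ to $B_P$. The quadratic form $\int\langle y,u\rangle^2d\mu$ has finite trace $\Lambda$. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues and $u_1,u_2,\dots$ corresponding orthonormal eigenvectors. Put $E_n=\operatorname{span}\{u_1,\dots,u_n\}$.

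For $m\in M$ and a unit vector $u\perp E_n$, we have $h|\langle m,u\rangle|=|\int\langle y,u\rangle\tau_m\,d\mu|\le\sqrt{h\lambda_{n+1}}$. Hence $\operatorname{dist}(m,E_n)\le\sqrt{\Lambda/(hn)}$. So, for all large $i$,
$$\operatorname{dist}(m-m',E_{t_{i+2}})\le2^{-t_i}/12\qquad(m,m'\in M).\tag{6.3}$$

Fix such an $i$. For $t_{i-1}<k\le t_i$, let $c_k^\pm$ be given by Lemma 3.4 for $m_k$ and $S_k$. Let $G$ consist of the vectors of $E_{t_{i+2}}$ orthogonal to $E_{t_i}$ and to all these $c_k^\pm$. Its orthogonal complement $G'$ in $E_{t_{i+2}}$ has dimension at most $3t_i$. Let $Z(y)=\Pi_Gy/h$, where $\Pi_G$ is the orthogonal projection. Then
$$s(1)\le b_i/h,\qquad\text{where }\ b_i^2=\sum_{t_i<n\le t_{i+2}}\lambda_n\ \text{ and }\ \sum_ib_i^2\le2\Lambda.$$

*Step 3. Counting.* Apply Lemma 6.1 with $A=288$. For $t_{i-1}<k\le t_i$, let $j(k)$ be the least $j$ with $\sigma_j\le2^{-k}/24$. If $m\in S_k$ and $f=\tau_m-\tau_{m_k}$, then $\Pi_G(m-m_k)=\int Zf\,d\mu$, and Lemma 3.4 gives $w(f)\le12\cdot2^{-k}$. By Lemma 6.1 and (6.3),
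$$\operatorname{dist}(m-m_k,\ G'\oplus F_{j(k)})\le2^{-k}/4.$$

The projections of the vectors $m-m_k$, $m\in S_k$, onto this subspace have norm at most $2\cdot2^{-k}$ and mutual distances greater than $2^{-k}/2$. Comparing volumes,
$$n_k\le\big(3t_i+288\cdot4^{j(k)}1_{\{j(k)\ge1\}}\big)\log9.$$
If $j(k)=j\ge1$, then $2^{-k}<24\sigma_{j-1}$, so the sum of $2^{-k}$ over these $k$ is at most $48\sigma_{j-1}$. Also $\sum_{k>t_{i-1}}2^{-k}=1/t_i$. Hence, with absolute constants $C$ and $C'$,
$$R_i\le C\Big(t_i^{-1/2}+\sum_{j\ge1}2^j\sigma_{j-1}\Big)\le C'\big(t_i^{-1/2}+b_i/h\big).$$
This sequence is square summable. □

For the next proof, let $\Delta(x)$ be the distance from $x$ to the nearest integer. This function is subadditive.

**Lemma 6.2.** *Let $N\ge3$ be odd, $0\le\beta\le1/(2N)$ and $\varphi\in[0,1]$. Then*
$$(1-\beta)\varphi(1-\varphi)+\tfrac12\beta\Delta(N\varphi)\ge\tfrac12\Delta(\varphi).$$

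*Proof.* With $d=|\varphi-1/2|$, the claim reads
$$\beta\big[\varphi(1-\varphi)-\tfrac12\Delta(N\varphi)\big]\le d(\tfrac12-d).$$
As $N$ is odd, $\Delta(N\varphi)\ge1/2-Nd$. The left side is then at most $\beta Nd/2\le d/4$, which suffices if $d\le1/4$. It is also at most $\beta(1/2-d)$, which suffices if $d\ge1/4$. □

### Proof of Theorem 3.2

The measure will live on the branches of a tree. Each vertex will produce many trimmed means at a scale reserved for it.

Replace $x_i$ by $(5/h)\sum_{l\ge0}2^{-|i-l|}(x_l+2^{-l})$. It is then enough to obtain $J_i(M(P))\ge hx_i/5$ for large $i$, assuming that $x_i>0$ and $x_i/2\le x_{i+1}\le2x_i$.

*Step 1. The tree.* Choose an integer $N_o\ge5$ such that $q_o=h/(N_o-1/2)$ satisfies $N_oq_o\le1$. Since $x_02^{-i}\le x_i\le\sup_lx_l$, there is $i_0\ge1$ such that, for $i\ge i_0$,
$$q_o\ge t_i^{-1/2},\qquad x_i^2t_i\ge17,\qquad2^{\sqrt{t_i}}t_i\le t_{i+1},\qquad2x_i^24^{\sqrt{t_i}}t_i^{5/2}\le\sqrt{t_{i+1}}.\tag{6.4}$$

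The root $o$ has level $i_0-1$. It has $N_o$ children, each of mass $q_o\le h/4$. Every level will have total mass $N_oq_o\in[h,1]$.

Suppose level $i\ge i_0$ has been built, and its vertices $v$ have masses $p_v\ge t_i^{-1/2}$. There are at most $\sqrt{t_i}$ of them. Give the $l$-th one ($l\ge1$) the scale $\varepsilon_v=2^{-l}/t_i$. By (6.4), the intervals $(\varepsilon_v,2\varepsilon_v)$ are disjoint subsets of $[1/t_{i+1},1/t_i]$.

Let $N_v$ be the least odd integer not smaller than $(x_ip_v/\varepsilon_v)^2$. Then
$$17\le(x_ip_v/\varepsilon_v)^2\le N_v\le2(x_ip_v/\varepsilon_v)^2.\tag{6.5}$$
Give $v$ exactly $N_v$ children, each of mass $q_v=p_v/N_v$. Since $N_v\le2x_i^24^{\sqrt{t_i}}t_i^2$, (6.4) gives $q_v\ge t_{i+1}^{-1/2}$, and the construction continues.

*Step 2. The measure.* Put
$$\kappa_o=1-\frac{q_o}h,\qquad\kappa_v=1-\frac{q_v}h-\frac{1-p_v/h}{N_v^2}\quad(v\ne o).$$
These numbers lie in $[1/2,1]$. For $v$ of level $i$, let
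$$\xi_v=100x_i^2/\kappa_v,\qquad W_v=\xi_vq_v^2.$$
If $w$ is a child of $v$, then $\xi_w\le8\xi_v$, and we define $\ell_w>0$ by $\ell_w^2=\xi_v-\xi_w/N_w^2$. We have
$$50x_i^2\le\ell_w^2\le200x_i^2,\qquad\ell_w^2p_w^2=W_v-W_w,\qquad\frac{W_w}{W_v}\le\frac8{N_w^2}\le\frac1{2N_w}.\tag{6.6}$$
Along any infinite branch $o=w_0,w_1,w_2,\dots$, collecting the coefficient of each $\xi_{w_n}$ gives
$$\sum_{n\ge1}\ell_{w_n}^2\Big(1-\frac{p_{w_n}}h\Big)=\sum_{n\ge0}\xi_{w_n}\kappa_{w_n}=100\sum_{i\ge i_0-1}x_i^2=:\Gamma.\tag{6.7}$$
This value does not depend on the branch.

Take orthonormal vectors $e_w$, $w\ne o$, and send each branch to $\sum_{n\ge1}\ell_{w_n}e_{w_n}$. This map is continuous and injective on the compact space of branches. Let $C_w$ be the image of the set of branches through $w$. Let $Q$ be the measure on the image with $Q(C_w)=p_w$ for every $w$.

*Step 3. A lower bound for $V$.* Given a trim $\tau$, put $\varphi_w=p_w^{-1}\int_{C_w}\tau\,dQ$. Then $\langle x_\tau,e_w\rangle=\ell_wp_w\varphi_w/h$. Write $w'$ for the parent of $w$. By (6.6) and (6.7),
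$$V(\tau)=\sum_{w\ne o}\ell_w^2\Big(p_w\varphi_w-\frac{p_w^2\varphi_w^2}h\Big)=h\Gamma+\frac1h\sum_{w\ne o}(W_{w'}-W_w)\varphi_w(1-\varphi_w).\tag{6.8}$$

Let $T_i=\frac12\sum W_{w'}\Delta(\varphi_w)$, the sum being over the vertices $w$ of level $i$. The number $N_w\varphi_w$ is the sum of the $\varphi_z$ over the children $z$ of $w$. Lemma 6.2 with $\beta=W_w/W_{w'}$, and the subadditivity of $\Delta$, give
$$T_i\le\sum_{w\text{ of level }i}(W_{w'}-W_w)\varphi_w(1-\varphi_w)+T_{i+1}.$$
Moreover $T_i\le200x_{i-1}^2\to0$. At level $i_0$, the $\varphi_w$ add up to $h/q_o=N_o-1/2$, so $T_{i_0}\ge W_o/4$. Therefore the last sum in (6.8) is at least $W_o/4$.

*Step 4. Optimal trims.* Fix a branch $(w_n)$. Retain all the sets $C_w$ of level $i_0$ except $C_{w_1}$. For each $n\ge1$, choose any $(N_{w_n}-1)/2$ children of $w_n$ other than $w_{n+1}$, and retain their sets as well. Let $\tau$ be the indicator of the union of the retained sets.

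The mass retained in $C_{w_n}$ is $\sum_{k\ge n}(p_{w_k}-p_{w_{k+1}})/2=p_{w_n}/2$. Hence $\tau$ is a trim, with $\varphi_w=1/2$ on the branch and $\varphi_w\in\{0,1\}$ elsewhere. The last sum in (6.8) telescopes to $W_o/4$. Thus $x_\tau\in M(Q)$.

*Step 5. Entropy.* Let $v$ have level $i\ge i_0$, write $N_v=2n+1$, and fix a branch through $v$. Arrange the children of $v$ which are off the branch in $n$ pairs. Retain one child from each pair, and keep all the other choices in Step 4 fixed.

By the Gilbert–Varshamov bound, we obtain at least $e^{n/8}\ge e^{N_v/24}$ trimmed means, any two of which differ on more than $n/2\ge N_v/6$ children of $v$. By (6.5) and (6.6), their squared distances are at least
$$\frac{N_v}6\cdot50x_i^2q_v^2=\frac{50x_i^2p_v^2}{6N_v}\ge\frac{50}{12}\varepsilon_v^2>(2\varepsilon_v)^2.$$
So $H(M(Q),\varepsilon)\ge N_v/24$ for $\varepsilon\le2\varepsilon_v$. Integrating over the disjoint intervals $(\varepsilon_v,2\varepsilon_v)$,
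$$J_i(M(Q))\ge\sum_{v\text{ of level }i}\varepsilon_v\sqrt{N_v/24}\ge\frac{x_i}5\sum_{v\text{ of level }i}p_v\ge\frac{hx_i}5.$$
Lemma 2.1 provides the required probability measure. □

The last lemma produces a function with zero set $K$. Obtaining ridge functions from a Fourier expansion is a familiar device in approximation theory (see [1, 3]). Here we also need a positive representing measure.

**Lemma 6.3.** *Let $K$ be as in Theorem 4.1. There are $A>0$ with $K\subset\overline B(0,A)$, a finite positive measure $\nu$ on $\{\theta\in E:\|\theta\|=1\}\times[-A,A]$, a vector $b\in E$ and a number $c$ such that*
$$\Psi(m)=\|m\|^2-\int|\langle\theta,m\rangle-u|\,d\nu(\theta,u)-\langle b,m\rangle-c$$
*is nonnegative on $E$ and vanishes exactly on $K$.*

*Proof.* In this proof write $m_n=\langle m,e_n\rangle$. Choose $a_n>0$ such that $A=\sum a_n<\infty$ and $|m_n|\le a_n$ on $K$. Let $K_d\subset[-A,A]^d$ be the projection of $K$ on the first $d$ coordinates. It is compact, because $K$ is a closed subset of a compact cube.

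Choose a smooth function $\phi_d\ge0$ on $\mathbb R^d$, with period $4A$ in each variable, whose zero set is $K_d+4A\mathbb Z^d$. Its Fourier series has the form $\sum_kg_{dk}(\langle\theta_{dk1},\cdot\rangle)$, where the $\theta_{dk1}$ are unit vectors and the $g_{dk}$ are sinusoids or constants. The numbers
$$c_{dk}=\|g_{dk}\|_\infty+\|g_{dk}'\|_\infty+\|g_{dk}''\|_\infty$$
are summable in $k$. Multiplying each $\phi_d$ by a small positive constant, we may assume that $\sum_{d,k}d\,c_{dk}\le1/2$.

Complete $\theta_{dk1}$ to an orthonormal basis $\{\theta_{dkj}\}_{j\le d}$ of $\operatorname{span}\{e_1,\dots,e_d\}$. The functions
$$f_{dk1}(s)=c_{dk}s^2-g_{dk}(s),\qquad f_{dkj}(s)=c_{dk}s^2\quad(2\le j\le d)$$
are convex. With $\gamma_n=1-\sum_{d\ge n}\sum_kc_{dk}\in[1/2,1]$, we have
$$\|m\|^2-\sum_d\phi_d(m_1,\dots,m_d)=\sum_n\gamma_nm_n^2+\sum_{d,k,j}f_{dkj}(\langle\theta_{dkj},m\rangle).\tag{6.9}$$

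For a convex $C^2$ function $f$, let $f^{[a]}$ agree with $f$ on $[-a,a]$ and continue along its tangent lines $l_{\pm a}$ outside. Then $f^{[a]}\le f$, and Taylor's formula gives
$$f^{[a]}(s)=\tfrac12\int_{-a}^a|s-u|f''(u)\,du+\tfrac12\big(l_a(s)+l_{-a}(s)\big).$$
On the right of (6.9), replace $f_{dkj}$ by $f_{dkj}^{[A]}$, and replace $m_n^2$ by
$$\int_{-a_n}^{a_n}|m_n-u|\,du-a_n^2=m_n^2-\big((|m_n|-a_n)^+\big)^2.$$
Since $\sum a_n$ and $\sum d\,c_{dk}$ are finite, the resulting function has the form $\int|\langle\theta,m\rangle-u|\,d\nu+\langle b,m\rangle+c$, with $\nu$ finite and positive.

No term changes on $K$, so $\Psi=0$ there. In general,
$$\Psi(m)\ge\sum_d\phi_d(m_1,\dots,m_d)+\sum_n\gamma_n\big((|m_n|-a_n)^+\big)^2\ge0.$$
If $\Psi(m)=0$, then $|m_n|\le a_n$ for all $n$, and $(m_1,\dots,m_d)\in K_d$ for all $d$. Hence $\operatorname{dist}(m,K)\le2\sum_{n>d}a_n\to0$, and $m\in K$. □

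### Proof of Theorem 4.1

*(i)* Take $A,\nu,b$ from Lemma 6.3, and let $|\nu|$ be the total mass of $\nu$. For large $R$, put
$$\rho(u)=\sqrt{R^2+u^2},\qquad d\lambda=\frac h{2\rho(u)}\,d\nu,\qquad y^\pm(\theta,u)=(u\pm\rho(u))\theta.$$
Let $Q_1$ be the sum of the images of $\lambda$ under $y^+$ and $y^-$. The total mass $|\lambda|$ is at most $h|\nu|/(2R)$. Take a sequence $z_1,z_2,\dots$ dense in $K$, and let
$$Q_0=(h-|\lambda|)\sum_{j\ge0}2^{-j-1}\delta_{z_j},$$
where $z_0\in E$ is determined by $\int y\,dQ_0+\int u\theta\,d\lambda=hb/2$.

The point $z_0$ stays bounded as $R\to\infty$. We can therefore fix $R$ with $|\lambda|<\min(h,\alpha)$ and $R\ge3\max(A,\|z_0\|,|\nu|)$. The measure $Q=Q_0+Q_1$ has bounded support and mass $h+|\lambda|<1$.

Let $\|m\|\le R$ and $r^2=R^2+\|m\|^2$. The measure $Q_0$ is carried by $B(m,r)$, since $\|y\|^2-2\langle y,m\rangle\le7R^2/9$ when $\|y\|\le R/3$. A direct computation gives
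$$\|y^\pm-m\|^2=r^2+2(u\pm\rho(u))(u-\langle\theta,m\rangle).$$
The factors $u\pm\rho(u)$ have opposite signs. So one point of each pair is inside $B(m,r)$ and the other is outside $\overline B(m,r)$, unless both are on the sphere.

Retain $Q_0$ and the nearer point of each pair, choosing $y^+$ in case of a tie. This has mass $h$ and satisfies (2.1). Thus
$$\begin{aligned}D(m,Q)&=\int\|y-m\|^2dQ_0+\int\Big[r^2+2u(u-\langle\theta,m\rangle)-2\rho(u)|u-\langle\theta,m\rangle|\Big]d\lambda\\&=h\Psi(m)+\text{constant}.\end{aligned}$$

Every trim satisfies $\|x_\tau\|\le h^{-1}\int\|y\|\,dQ\le R/3+|\nu|<R$. By (2.3), any $m$ with $\|m\|>R$ is strictly worse than $x_{\tau_m}$. Therefore $M(Q)=K$. By Lemma 2.1, $P=Q+(\alpha-|\lambda|)U_L$ satisfies (i) for a large $L\ge R$.

*(ii)* Almost surely, $P_n$ converges weakly to $P$. On this event, Remark 3.8 of [5] shows that every sequence $m_n\in M(P_n)$ is relatively compact, with all its limit points in $K$. In particular $\|m_n\|\le R$ eventually. It is thus enough to show, for each $z=z_j$ with $j\ge1$ and each rational $\varepsilon>0$, that the events
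$$A_n=\Big\{\inf\{D(m,P_n):\|m\|\le R,\ \|m-z\|\ge\varepsilon\}>D(z,P_n)\Big\}$$
occur infinitely often with probability one.

As is done for Fréchet means in [12], we single out $z$ by adding mass at it. For $0\le\eta\le1$, let
$$P^\eta=(1-\eta)P+\eta(h\delta_z+\alpha U_L).$$
Since $P$ dominates positive multiples of $\delta_z$ and $U_L$, we have $dP^\eta/dP=1+\eta g$, with $g$ bounded and $\int g\,dP=0$. For $\|m\|\le R$, the ball $B(m,r)$ used in (i) contains $z$, and its closure misses the support of $U_L$. The same radius therefore works for $P^\eta$, and
$$D(m,P^\eta)=(1-\eta)D(m,P)+\eta h\|m-z\|^2\ge D(z,P^\eta)+\eta h\|m-z\|^2.\tag{6.10}$$

All these measures are carried by $\overline B(0,T)$ for some $T\ge R$, so we may restrict (2.2) to $s\le4T^2$. Suppose the sample is drawn from $P^\eta$, and let $\omega_i$ be independent random signs. The symmetrization and contraction inequalities ([13], Lemma 6.3 and Theorem 4.12), each of which costs a factor 2, give
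$$\mathbb E\sup_{\|m\|\le R}|D(m,P_n)-D(m,P^\eta)|\le4\,\mathbb E\sup_{\substack{\|m\|\le R\\0\le s\le4T^2}}\Big|\frac1n\sum_{i\le n}\omega_i\big(s-\|X_i-m\|^2\big)\Big|\le\frac{28T^2}{\sqrt n}.$$
The last bound follows by treating the terms $s-\|m\|^2$, $2\langle X_i,m\rangle$ and $\|X_i\|^2$ separately. By Markov's inequality, the supremum on the left is at most $56T^2/\sqrt n$ with probability at least $1/2$.

For large $n$, take $\eta=a/\sqrt n$ with $a=113T^2/(h\varepsilon^2)$. By (6.10), $A_n$ has probability at least $1/2$ under $(P^\eta)^{\otimes n}$. The Cauchy–Schwarz inequality gives
$$\tfrac14\le P^{\otimes n}(A_n)\Big(1+\eta^2\int g^2dP\Big)^n\le P^{\otimes n}(A_n)\exp\Big(a^2\int g^2dP\Big).$$
Hence $\limsup A_n$ has positive probability when sampling from $P$. This event is invariant under finite permutations of the sample, so it has probability one by the Hewitt–Savage law. □
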